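# Reversing and Shifting Sequences with Few Convolutional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal linear RNN (DLR) layer convolves each of its channels with a fixed kernel. Gupta, Mehta and Berant found that such a layer fails to reverse a sequence or to shift it by a context-dependent amount, and traced this to the many kernels these tasks appear to need. We show that, once tokens can be gated by position, the number of kernels needed for reversal is governed by Roth's theorem.

One layer with 0/1 gates and $2^{O(\sqrt{\log L})}$ fixed 0/1 kernels exactly reverses every input of length $L$. At $L=4096$, 80 kernels suffice. For the converse we allow signed kernels and arbitrary nonlinear position-wise maps. We assume Gaussian tokens, polynomially bounded magnitudes, and a fixed signal-to-noise ratio at the output of the convolution. The number of kernels one layer needs for constant R² is then $L/r_3(L)$, up to a factor $O(\log^3L)$. Here $r_3(L)$ is the largest size of a subset of $\{1,\dots,L\}$ without a three-term arithmetic progression.

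The same results hold for a context-dependent shift, with skew-corner-free sets in place of progression-free sets, when the position-wise maps are told the shift. Finally, reversal takes $\Omega(L)$ kernels in the original ungated layer, and only 52 per layer in a stack of two gated layers.

## 1 Introduction

State space models replace attention with long convolutions. In the DLR model of Gupta, Mehta and Berant [GMB22], a large enough state can express any kernel. The remaining resource is the *number* of kernels, which equals the width of the layer. Their experiments show that one layer learns a fixed shift perfectly, but reaches an R² of only .01 on **Reverse** and 0 on **ContextShift**. They hypothesize that these layers struggle when a task calls for many kernels, or for kernels that vary with the input. Reversal moves its $L$ tokens by $L$ different distances, and so appears to need $L$ kernels.

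Much of the later theory bounds the size of the recurrent state [JBKM24, AEZ+24, ZLWS26]. Such bounds do not constrain a model whose state can hold the whole sequence, which is the regime of the experiments above. For gated convolutions there are depth lower bounds for recall [AEZ+24], and simulations of arithmetic circuits by deep stacks [AET+24]. To our knowledge, the number of kernels one layer needs has not been determined for either task.

In this work we determine it up to logarithmic factors, under the assumptions on noise and magnitude stated in §2.1. The hypothesis of [GMB22] is correct for reversal by their own layer, whose input map is the same at every position. It fails once that map depends on the position. A single kernel can then carry many tokens over many different distances, provided they do not collide. For reversal, three tokens collide exactly when their positions form an arithmetic progression.

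The upper bound uses an old combinatorial idea. Behrend's progression-free sets [Beh46] give graphs made of large induced matchings [RS78] and efficient three-party protocols [CFL83]. Induced matchings are in turn collision-free schedules for a shared channel [BLM93, AMS12]. Our contribution is to identify the extremal problem behind each task, and to prove that signs and nonlinearities gain little over such schedules.

Our results are as follows.

1. For any copying task on Gaussian tokens, a layer with polynomial magnitudes and a fixed noise level can be replaced by a noiseless 0/1 layer. R² does not decrease, and the number of kernels grows by a polylogarithmic factor (Proposition 1).
2. In this setting, the kernel counts for Reverse and ContextShift are, up to logarithms, the inverse maximum densities of progression-free and skew-corner-free sets. Both are $L^{o(1)}$ and exceed every power of $\log L$. This remains true for noise as small as $L^{-1/2+\varepsilon}$ (Proposition 2).
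3. Reverse needs $\Omega(L)$ kernels in one ungated layer and $O(1)$ in two gated layers (Propositions 3 and 4).
4. Without noise we prove a weaker bound. A layer with differentiable maps that solves either task exactly needs $\Omega(\log\log L)$ kernels, however large its weights are (Proposition 5).

These results concern expressivity. We make no claim that training finds our constructions.

## 2 Method

We write $[n]=\{0,\dots,n-1\}$, and $\log$ is to base 2.

### 2.1 Convolutional Layer

**Copying tasks.** The input is $x\in\mathbb R^T$. Tokens at a fixed set of data positions are independent $\mathcal N(0,1)$ variables, and the others are zero. There is also a *context* $c$ from a finite set, independent of the tokens.

A task is a set $\Omega$ of *requests* $\omega=(c,i,j)$, where $j<i$ is a data position and each pair $(c,i)$ occurs at most once. The request asks that output $i$ equal $x_j$ in context $c$. Its *source* is $j$ and its *lag* is $i-j$. For a model with outputs $y_i^c$ we set
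$$R^2_\omega=1-\mathbb E\,(y^c_i-x_j)^2,\qquad R^2=\frac1{|\Omega|}\sum_{\omega\in\Omega}R_\omega^2 .$$

**Layers.** A layer with kernels $K_1,\dots,K_H\in\mathbb R^T$ and noise level $\eta\in[0,1]$ computes, in context $c$,
$$v_{i,h}=\sum_{j\le i}K_h(i-j)\,f_{c,j,h}(x_j),\qquad \tilde v_{i,h}=v_{i,h}+\eta\sqrt{1+\operatorname{Var}v_{i,h}}\;\xi_{i,h},$$
$$y_i^c=g_{c,i}(x_i,\tilde v_{i,1},\dots,\tilde v_{i,H}).$$
The $\xi_{i,h}$ are independent standard Gaussians. They model activations that are accurate to a fraction $\eta$ of their typical size.

The position-wise maps $f$ and $g$ are arbitrary measurable functions, and may depend on the position and the context. They therefore cover positional embeddings, feed-forward blocks of any size, residual connections, and gates such as those of [MGCN23]. The kernels do not depend on the context.

We use three special cases.

- A layer is *$W$-bounded*, for $W\ge2$, if $|K_h(k)|\le W$ and $\operatorname{Var}f_{c,j,h}(x_j)\le W^2$ throughout.
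- It is *gated* if $f_{c,j,h}(x)=b_h(c,j)\,x$ and $y_i^c=\sum_h a_h(c,i)\,\tilde v_{i,h}$. Its *weights* are the values of $a$, $b$ and $K$.
- It is *binary* if it is gated and all weights are 0 or 1.

**Realizing the kernels by a DLR.** Let $T=2N$ and $\lambda_n=e^{\mathrm i\pi(2n+1)/T}$ for $n\in[N]$. These numbers and their conjugates are the $T$ distinct roots of $z^T=-1$. Inverting their Vandermonde matrix writes any real kernel as $K(k)=\mathrm{Re}\sum_nw_n\lambda_n^k$. So all our kernels are DLR kernels of state size $\lceil T/2\rceil$. Our lower bounds hold for every state size.

### 2.2 Binary layers are nearly as expressive as bounded noisy layers

For $E\subseteq\Omega$, let $S(E)$ be its set of lags. We call $E$ *clean* if
$$(c,i,j),\,(c,i',j')\in E\ \text{ and }\ j'\ne j\quad\Longrightarrow\quad i-j'\notin S(E).$$

One channel serves a whole clean set. Take $K=\mathbf 1_{S(E)}$, and let $b(c,j)=1$ exactly when $E$ has a request with context $c$ and source $j$. Then $v_i=x_j$ for every $(c,i,j)\in E$.

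Suppose $H$ clean sets cover a fraction $\phi$ of $\Omega$. They give a noiseless binary layer with $R^2=\phi$, which outputs zero on the uncovered requests. With noise, we repeat each channel $r$ times, average, and rescale, which gives
$$R^2=\frac{\phi}{1+2\eta^2/r}.\tag{1}$$
In §A.1 we prove a converse.

**Proposition 1.** *Let $\eta\in(0,1]$ and $B=\lceil\log(TW^4)\rceil$. For every copying task and every $W$-bounded layer with $H$ kernels and noise level $\eta$, there are $\lceil64B^3/\eta^2\rceil\cdot H$ clean sets that cover at least an $R^2$ fraction of the requests.*

## 3 Results

### 3.1 Atomic Tasks

We take both tasks from [GMB22], omitting the division of the input by $\|x\|_\infty$. Our exact constructions work for all real inputs, so the omission does not affect them.

**Reverse.** There are $L$ tokens followed by $L$ zeros, and a single context. For $t\in[L]$, output $L+t$ must equal the token at position $L-1-t$. We call these *output $t$* and *token $t$*.

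The lag from token $u$ to output $t$ is $t+u+1$. It equals the lag of request $z$ exactly when $t+u=2z$. Hence *the clean sets are the subsets of $[L]$ with no nontrivial three-term progression.* For this task let $\delta(L)=r_3(L)/L$. Behrend [Beh46] and Raghavan [Rag26], who improves on Kelley and Meka [KM23], give
$$\exp\big((\log L)^{1/6-o(1)}\big)\le 1/\delta(L)\le\exp\big(O(\sqrt{\log L})\big).\tag{2}$$

**ContextShift.** There are $L$ tokens, and the context is a shift $s\in\{1,\dots,L-1\}$. Output $j+s$ must equal $x_j$ whenever $j+s<L$. We identify this request with the point $(s,j)$. In [GMB22], $s$ is encoded in the first two tokens. We give it to all position-wise maps instead, as an earlier layer could by broadcasting those two tokens.

A set fails to be clean exactly when it contains points $(s,j')$, $(s,j'+d)$ and $(s+d,j'')$ with $d\neq0$. This is a *skew corner*, a configuration introduced by Pratt in the study of matrix multiplication [Pra24]. Hence *the clean sets are the skew-corner-free sets of requests.* For this task let $\delta(L)$ be the largest density of a skew-corner-free subset of $[L]^2$. Beker [Bek24] and Jaber, Lovett and Ostuni [JLO24] (see also [Mil24]) give
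$$\exp\big(\Omega((\log L)^{1/12})\big)\le 1/\delta(L)\le\exp\big(O(\sqrt{\log L})\big).\tag{3}$$

### 3.2 Results on Atomic Tasks

**High-level overview.** Table 1 shows that the cost of Reverse has three regimes.

| Model | Kernels necessary | Kernels sufficient |
|---|---|---|
| One ungated DLR layer | $\Omega(L)$ | $O(L)$, with a position-dependent readout |
| One layer, arbitrary position-wise maps | $\Omega\big(L/(r_3(L)\log^3L)\big)$ | $O(L/r_3(L))$ |
| Two gated layers | 1 | $O(1)$ |

*Table 1: Kernels for $R^2\ge1/2$ on Reverse, at a small fixed noise level and with $W=L^{O(1)}$.*

The middle row follows from our main result, which is proved in §A.2.

**Proposition 2.** *Consider either task, with $L\ge2$ and its density $\delta$.*

*(a) For every $H$, some $H$ clean sets cover a fraction at least $1-e^{-H\delta(L)/4}$ of the requests. In particular, a noiseless binary layer with $O(\log L/\delta(L))$ kernels solves the task exactly.*

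*(b) Every $W$-bounded layer with $H$ kernels and noise level $\eta>0$ has*
$$R^2\le260\,\eta^{-2}B^3H\,\delta(L),\qquad B=\lceil\log(TW^4)\rceil.$$

*(c) If moreover $\eta^2L\ge1$, then $R^2\le48\,B^2H\,\delta(M)$, where $M=\lfloor(\eta^2L)^{1/3}\rfloor$.*

Fix a target R² in $(0,1)$ and a noise level $\eta>0$, and let $W=L^{O(1)}$. By (a), (b) and Equation 1, the least number of kernels $H^*$ satisfies
$$\Omega\Big(\frac1{\delta(L)\log^3L}\Big)\le H^*\le O\Big(\frac1{\delta(L)}\Big).$$
Finding the growth rate of $\log H^*$ for Reverse is thus equivalent to finding that of $\log(L/r_3(L))$, the quantitative form of Roth's problem. By (c), the lower bounds in Equations 2 and 3 hold for $H^*$ whenever $\eta\ge L^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$.

**Eighty kernels at the original scale.** The layer that scores .01 in [GMB22] has $L=4096$, state size 4096 and 128 kernels. A binary layer of the same state size is exact with 80.

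Write the four octal digits of $t\in[4096]$ as $4\epsilon_l+d_l$, with $\epsilon_l\in\{0,1\}$ and $d_l\in\{0,1,2,3\}$. Color $t$ by the vector $\epsilon$ and by the number of $l$ with $d_l\in\{0,3\}$. This uses $16\cdot5=80$ colors.

Suppose $t+t'=2t''$ within one color. Then $\sum_l8^l(d_l+d_l'-2d_l'')=0$. Each bracket has absolute value at most 6, so all brackets vanish and $d+d'=2d''$. These three vectors lie on one sphere centered at $(\frac32,\frac32,\frac32,\frac32)$, so they are equal. Each color class is therefore clean.

**The input gate is essential.** The original layer applies one linear projection to each token and its positional features. For such a layer, constant R² does require $\Omega(L)$ kernels (§A.3).

**Proposition 3.** *Suppose $f_{j,h}(x)=\alpha_hx+e_{j,h}$ and $1\le H\le L$. On Reverse, even without noise and with unbounded weights, $R^2\le\frac{2H}{L}\big(3+\log\frac LH\big)$.*

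**A second layer removes the dependence on $L$.** In a stack of two gated layers, a position-dependent linear map takes the channels of the first layer to those of the second. Our construction (§A.4) is a causal, discrete version of imaging through a time lens [KN89]. It uses Bluestein's chirp identity [Blu70].

**Proposition 4.** *For every $L$, two gated layers with 52 kernels each and weights of absolute value at most 1 attain $R^2\ge1-48\eta^2$ on Reverse. Without noise they are exact.*

**Both assumptions are needed.** Proposition 2(b) has no analogue if either the bound on magnitudes or the noise is dropped. In both cases one kernel suffices.

First allow large weights. For $\tau\ge1$, take
$$K(k)=e^{\tau(k-1)^2},\qquad b(u)=e^{2\tau(L^2-u^2)},\qquad a(t)=e^{-2\tau(L^2+t^2)}.$$
The coefficient of token $u$ in output $t$ is $e^{-\tau(t-u)^2}$. Hence $R^2\ge1-2\eta^2-O(e^{-2\tau})$ on Reverse.

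Next let $\eta=0$. Take $K\equiv1$ and $f_j(x)=Q^{-j-1}\lfloor Q\Phi(x)\rfloor$, where $\Phi$ is the Gaussian distribution function and $Q$ is an integer. The base-$Q$ digits of $v_i$ list the quantized tokens. Decoding them gives $R^2\to1$ as $Q\to\infty$.

**Noiseless layers.** A noiseless gated layer with polynomial weights can escape our lower bounds only through very large cancellations between channels. Let $\Gamma$ be the average over requests of $\sum_h\mathbb E(a_hv_{i,h})^2$. Suppose the weights are at most $W=L^{O(1)}$ in absolute value, $H\le L$, and $R^2\ge\rho$ for a fixed $\rho>0$.

Multiply the kernels by $W\sqrt L$ and divide the output gates by the same factor, so that $\sum_ha_h^2\le1$. Adding noise now lowers R² by at most $\eta^2(1+\Gamma)$. Taking $\eta^2=\rho/(2+2\Gamma)$ in Proposition 2(c) shows that $H$ obeys the lower bounds in Equations 2 and 3 whenever $\Gamma\le L^{1-\varepsilon}$. For nonnegative weights, $\Gamma$ is at most the mean squared output, which is at most 4, so the tight bound (b) applies.

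With unrestricted cancellation we can still rule out a constant number of kernels (§A.5).

**Proposition 5.** *Let $\eta=0$, and consider either task.*

*(a) Fix $A\geq1$. A gated layer with weights at most $L^A$ in absolute value, and with $R^2_\omega\ge3/4$ for every request, has $H=\Omega_A(\log\log L)$.*

*(b) A layer with differentiable position-wise maps that solves the task exactly on all inputs has $H=\Omega(\log\log L)$, with no assumption on magnitudes.*

## 4 Conclusion

The number of distinct lags in a task can greatly overestimate the number of kernels it needs. For one bounded layer at a fixed noise level, the right measure, up to logarithmic factors, is the number of clean sets needed to cover the task. For Reverse and ContextShift this number is subpolynomial and superpolylogarithmic.

We leave a gap for noiseless gated layers with arbitrary cancellation. There our bounds are $\Omega(\log\log L)$ and $2^{O(\sqrt{\log L})}$. Each quadratic phase in $t-u$ is computed by one complex channel, so the question resembles that of writing a point mass as a short sum of quadratic phases [SL26].

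## References

[AET+24] S. Arora, S. Eyuboglu, A. Timalsina, et al. Zoology: Measuring and improving recall in efficient language models. ICLR, 2024.

[AEZ+24] S. Arora, S. Eyuboglu, M. Zhang, et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668, 2024.

[AMS12] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC, 2012.

[Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.

[Bek24] A. Beker. Improved bounds for skew corner-free sets. arXiv:2402.19169, 2024.

[BGI92] R. Bar-Yehuda, O. Goldreich, and A. Itai. On the time-complexity of broadcast in multi-hop radio networks. JCSS, 1992.

[BLM93] Y. Birk, N. Linial, and R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. IEEE Trans. Inf. Theory, 1993.

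[Blu70] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans. Audio Electroacoustics, 1970.

[CFL83] A. Chandra, M. Furst, and R. Lipton. Multi-party protocols. STOC, 1983.

[GMB22] A. Gupta, H. Mehta, and J. Berant. Simplifying and understanding state space models with diagonal linear RNNs. arXiv:2212.00768, 2022.

[GS06] R. Graham and J. Solymosi. Monochromatic equilateral right triangles on the integer grid. In *Topics in Discrete Mathematics*, 2006.

[HT15] M. Halldórsson and T. Tonoyan. How well can graphs represent wireless interference? STOC, 2015.

[JBKM24] S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.

[JLO24] M. Jaber, S. Lovett, and A. Ostuni. Strong bounds for skew corner-free sets. arXiv:2404.07380, 2024.

[KM23] Z. Kelley and R. Meka. Strong bounds for 3-progressions. FOCS, 2023.

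[KN89] B. Kolner and M. Nazarathy. Temporal imaging with a time lens. Optics Letters, 1989.

[MGCN23] H. Mehta, A. Gupta, A. Cutkosky, and B. Neyshabur. Long range language modeling via gated state spaces. ICLR, 2023.

[Mil24] L. Milićević. Good bounds for sets lacking skew corners. Preprint, 2024.

[Pra24] K. Pratt. On generalized corners and matrix multiplication. ITCS, 2024.

[Rag26] R. Raghavan. Improved bounds for 3-progressions. arXiv:2603.27045, 2026.

[RS78] I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

[SL26] P. Sinha and B. Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819, 2026.

[Var59] P. Varnavides. On certain sets of positive density. J. London Math. Soc., 1959.

[ZLWS26] N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

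## A Supplemental Material

### A.1 Rounding a layer to clean sets

For a channel $h$, write $\kappa(k)=K_h(k)^2$, with $\kappa(k)=0$ for $k<0$. Write $\beta(c,j)=\operatorname{Var}f_{c,j,h}(x_j)$. The tokens are independent, so $\operatorname{Var}v_{i,h}=\sum_{j'}\kappa(i-j')\beta(c,j')$. The *share* of a request $\omega=(c,i,j)$ in this channel is
$$\sigma_h(\omega)=\frac{\kappa(i-j)\,\beta(c,j)}{1+\sum_{j'}\kappa(i-j')\,\beta(c,j')}.$$

**Claim 1.** $R_\omega^2\le1-\exp\big(-\eta^{-2}\sum_h\sigma_h(\omega)\big)$.

*Proof.* Define
$$Y_h=K_h(i-j)f_{c,j,h}(x_j)+\eta\sqrt{1+\operatorname{Var}v_{i,h}}\;\xi_{i,h}.$$
The output $y_i^c$ is a function of $Y$ and of the tokens other than $x_j$. Those tokens are independent of $(x_j,Y)$, so $I(x_j;y_i^c)\le I(x_j;Y)$. Differential entropy is subadditive, and for a given variance it is largest for a Gaussian. Hence, in nats,
$$I(x_j;Y)\le\frac12\sum_h\ln\Big(1+\frac{\sigma_h(\omega)}{\eta^2}\Big)\le\frac1{2\eta^2}\sum_h\sigma_h(\omega).$$
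The Gaussian rate–distortion bound says that $\mathbb E(y-x)^2\ge e^{-2I(x;y)}$ for $x\sim\mathcal N(0,1)$ and any $y$. The claim follows. ∎

We next group requests by strength and thin out each group at random. Both devices are standard for radio networks [HT15, BGI92].

Fix $h$. Call $\omega$ *faint* if $\kappa(i-j)\beta(c,j)\le1/T$. A faint request has $\sigma_h(\omega)\le1/T$. For any other request, both factors lie in $(1/(TW^2),W^2]$. This range is covered by the $B$ intervals
$$P_m=(2^{-m-1}W^2,\,2^{-m}W^2],\qquad m\in[B].$$

The *class* of a non-faint request is the pair $(m,n)$ with $\kappa(i-j)\in P_m$ and $\beta(c,j)\in P_n$. Its *neighbors* are the positions $j'$ with $\kappa(i-j')\in P_m$ and $\beta(c,j')\in P_n$, including $j$ itself. Let $\deg\omega$ be their number. Each neighbor adds at least a quarter of the numerator of $\sigma_h(\omega)$ to its denominator, so
$$\sigma_h(\omega)\le4/\deg\omega.\tag{4}$$

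We will use the following observation twice. Let $E$ lie within one class, and suppose $(c,i,j),(c,i',j')\in E$ violate cleanness. Then $j'$ is a neighbor of $(c,i,j)$ other than $j$.

**Claim 2.** *For each $h$ there is a random clean set $E$ with $\Pr[\omega\in E]\ge\sigma_h(\omega)/(64B^3)$ for all $\omega$.*

*Proof.* With probability $1/2$, choose a lag uniformly from $[T]$ and take all requests with that lag. This set is clean. Each request is included in this way with probability $1/(2T)$, which suffices for the faint ones.

Otherwise choose $(m,n,\ell)$ uniformly from $[B]^3$ and put $\Delta=2^\ell$. Keep each position independently with probability $1/(2\Delta)$. Let $E$ consist of the requests of class $(m,n)$ whose source is kept and whose other neighbors are all discarded. By the observation, $E$ is clean.

Let $\omega$ be non-faint. Since $\deg\omega\le T\le2^{B-1}$, some choice of $(m,n,\ell)$ matches its class and has $\deg\omega\le\Delta<2\deg\omega$. Given that choice,
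$$\Pr[\omega\in E]\ge\frac1{2\Delta}\Big(1-\frac{\deg\omega-1}{2\Delta}\Big)\ge\frac1{8\deg\omega}\ge\frac{\sigma_h(\omega)}{32}.$$
That choice is made with probability $1/(2B^3)$. ∎

*Proof of Proposition 1.* For each channel, draw $\lceil64B^3/\eta^2\rceil$ sets from Claim 2, all independently. A request $\omega$ is missed by all of them with probability at most $\exp(-\eta^{-2}\sum_h\sigma_h(\omega))$. By Claim 1 it is covered with probability at least $R^2_\omega$. The expected covered fraction is thus at least $R^2$, and some outcome attains this. ∎

### A.2 Progressions and skew corners

We prove Proposition 2. Let $\nu=1$ for Reverse and $\nu=2$ for ContextShift. Then $\Omega\subseteq[L]^\nu$ and $|\Omega|\ge L^\nu/4$.

**(a)** Take a largest progression-free, respectively skew-corner-free, subset of $[L]^\nu$. Translate it by a uniform vector in $\{1-L,\dots,L-1\}^\nu$ and intersect it with $\Omega$. The result is clean. It contains any given request with probability $\delta(L)L^\nu/(2L-1)^\nu\ge\delta(L)/4$.

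So $H$ independent translates miss an expected fraction at most $e^{-H\delta(L)/4}$. Once this is below $1/|\Omega|$, some outcome misses nothing.

**(b)** A clean set has at most $\delta(L)L^\nu\le4\delta(L)|\Omega|$ elements. Proposition 1 covers $R^2|\Omega|$ requests with at most $65B^3H/\eta^2$ such sets.

**(c)** We use the averaging argument of Varnavides [Var59]. Fix a channel and a class, and put $\Delta=L/(4M^2)$. Call a request of this class *light* if its degree is at most $\Delta$.

Choose $d$ uniformly from $\{1,\dots,\lfloor L/M\rfloor\}$. Cut the nonnegative integers into consecutive intervals of length $dM$, and cut each interval into $d$ progressions of length $M$ and difference $d$. At most $2L/M$ of these progressions meet $[L]$.

A light request *survives* if no other neighbor lies in the same progression as its source. Two distinct integers share a progression for fewer than $M$ values of $d$. So a light request fails to survive with probability at most $\Delta M/\lfloor L/M\rfloor\le1/2$.

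Group the survivors by the progression that contains the source. For ContextShift, group them also by the progression that contains $s$. Each group is clean, by the observation in §A.1. After translation and division by $d$, it is a progression-free or skew-corner-free subset of $[M]^\nu$. The number of survivors is therefore at most
$$(2L/M)^\nu\,\delta(M)M^\nu\le16\,\delta(M)|\Omega|.$$
Taking expectations, the class has at most $32\,\delta(M)|\Omega|$ light requests.

By Equation 4, a request that is faint or not light has share at most $16M^2/L$. Claim 1 gives $R^2_\omega\le\sum_h\min(1,\sigma_h(\omega)/\eta^2)$. Summing over the $B^2$ classes of each channel,
$$R^2\le H\Big(32B^2\delta(M)+\frac{16M^2}{\eta^2L}\Big).$$
The last term is at most $16/M$. Also $\delta(M)\ge1/M$, as shown by a single point for Reverse and by one point for each $s$ for ContextShift. This proves (c). ∎

### A.3 The ungated layer

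We prove Proposition 3. Let $V$ be the span of the kernels. Output $t$ is a function of $H$ linear forms in Gaussian tokens, so the best prediction is an orthogonal projection. With the convention $0/0=0$,
$$R_t^2\le\max_{K\in V}\frac{K(2t+1)^2}{\sum_{u\in[L]}K(t+u+1)^2}.$$

Partition the indices $t\le(L-1)/2$ into blocks $I_m$, according to which interval $[m-1,2m-1)$ contains them. Here $m\le L$ runs over the powers of two. For $t,t'\in I_m$ we have $2t'-t\in[L]$, so the denominator above is at least $\sum_{t'\in I_m}K(2t'+1)^2$.

Restrict $V$ to the lags $\{2t'+1:t'\in I_m\}$, and take an orthonormal basis $(e_l)$ of the restriction. By Cauchy–Schwarz, $R_t^2\le\sum_le_l(2t+1)^2$. Therefore
$$\sum_{t\in I_m}R_t^2\le\min(m,H).$$
The sum of these bounds over $m$ is at most $2H+H(1+\log(L/H))$.

The substitution $t\mapsto L-1-t$, $u\mapsto L-1-u$, $K(k)\mapsto K(2L-k)$ gives the same bound for the remaining indices. ∎

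### A.4 Two layers

We prove Proposition 4. Each of the requests $t<4$ gets its own channel, with a shift in the first layer and the identity in the second.

The other indices are tiled by the blocks $I=[zm,(z+1)m)$, where $z\in\{4,5,6,7\}$ and $m=2^k$ with $k\ge0$. We use the blocks that meet $[L]$, and treat missing tokens as zero.

A block of scale $m$ passes through the *relays* $w\in[2m,3m)$, where relay $w$ is position $L-1-w$. The lag from token $u$ to relay $w$ is $u-w$, and the lag from relay $w$ to output $t$ is $t+w+1$. Within a block both lags are positive.

Blocks with the same $z$ and the same $k\bmod3$ share one complex channel in each layer. Its two kernels are given, at each of its scales $m$, by
$$K(n)=m^{-1/2}e^{\mathrm i\pi n^2/m}\quad\text{for }(z-3)m<n<(z-1)m,$$
$$K'(n)=m^{-1/2}e^{\mathrm i\pi(n-1)^2/m}\quad\text{for }(z+2)m<n<(z+4)m,$$
and are zero elsewhere. Distinct scales differ by a factor of at least 8, so for each kernel these ranges are disjoint.

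For a block of scale $m$ in this channel, multiply token $u$ by $e^{-\mathrm i\pi u^2/m}$, relay $w$ by $e^{-2\mathrm i\pi w^2/m}$, and output $t$ by $e^{-\mathrm i\pi t^2/m}$. All other gates of the channel are zero.

**Within a block.** All lags fall in the ranges above. The coefficient of token $u$ in output $t$ is
$$\frac1m\sum_{w=2m}^{3m-1}e^{2\pi\mathrm i\,w(t-u)/m}=\mathbf 1[t=u].$$

**Between blocks.** For every scale $m$ of the channel, $K$ vanishes on $[(z-1)m,(z+1)m]$ and $K'$ vanishes on $[2m,(z+2)m]$. Let $u$ and $t$ have scale $m$, and let $w$ have scale $m'\neq m$.

- If $m'\ge8m$, then $u-w<0$ and $t+w+1\in(2m',4m']$.
- If $m'\le m/8$, then $u-w\in((z-1)m,(z+1)m)$ and $t+w+1\in(zm,(z+2)m)$.

In both cases $K(u-w)=K'(t+w+1)=0$, so different blocks do not interact.

There are 12 complex channels, and each takes four real convolutions. With the first four requests this gives 52 kernels per layer. We output the real part.

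**Noise.** Every real convolution output that we use is a linear form of norm at most 1 in its inputs. In the first layer it has variance at most 1. So the relays receive independent complex noises of second moment at most $8\eta^2$, which add at most $8\eta^2$ to each output's squared error.

The relay vector of a block is a unitary image of its tokens plus this noise. Each real convolution in the second layer thus has variance at most 9, and the four of them add at most $40\eta^2$. For $t<4$ the squared error is at most $6\eta^2$. ∎

### A.5 Noiseless layers

The following claim adapts the iteration of Graham and Solymosi for monochromatic corners [GS06]. A growing determinant takes the place of a shrinking set of colors.

**Claim 3.** *Fix $A\ge1$, and let $n$ be large in terms of $A$. Let $0<\theta\le n^{-1/5}$ and $W=\theta^{-A}$. For $p,q\in[n]$ and $r\in[2n]$, let*
$$F(p,q,r)=\sum_{h=1}^H\alpha_h(q,r)\,\beta_h(p,r)\,\gamma_h(p,q),$$
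*where all factors are real and at most $W$ in absolute value. Suppose that $|F(p,q,p+q)|\ge1/2$ for all $p,q$, and that for each $r$ at most $n^{3/2}$ pairs have $|F(p,q,r)|>\theta$. Then $\lceil(6A+4)H\rceil>\frac12\log\log n$.*

*Proof.* Put $k^*=\lceil(6A+4)H\rceil$ and $Q=(H(k^*+1))^H$. Suppose that $k^*\le\frac12\log\log n$. Then $\log Q=O((\log\log n)^2)$, so $(32Q)^{2^{k^*}}=n^{o(1)}$.

Given $r_1,\dots,r_k$ with $k\le k^*$, let $w_l\in\mathbb R^H$ be the elementwise product of $\alpha(q,r_l)$ and $\beta(p,r_l)$. Define
$$\Sigma_k(p,q)=I+\frac{W^2}{\theta^2}\sum_{l=1}^kw_lw_l^\top,\qquad D_k(p,q)=\det\Sigma_k(p,q)>0.$$
Each entry of $\Sigma_k$ is a sum of at most $k+1$ products of a function of $p$ and a function of $q$. Expanding the determinant shows that the $n\times n$ matrix $D_k$ has rank at most $H!\,(k+1)^H\le Q$.

Let $G_k=\{(p,q):D_k(p,q)\ge\theta^{-k}\}$ and $\mu_k=|G_k|/n^2$. We choose the $r_l$ in turn so that
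$$\mu_k\ge(32Q)^{1-2^k}\qquad\text{for all }k\le k^*.$$
This holds for $k=0$. Suppose it holds for some $k<k^*$.

Delete from $G_k$ the pairs with $|F(p,q,r_l)|>\theta$ for some $l\le k$. Since $\mu_k=n^{-o(1)}$, at least half of $G_k$ remains. Hence some $m\ge\mu_kn/4$ of the remaining pairs $(p_1,q_1),\dots,(p_m,q_m)$ have the same sum. Let $r_{k+1}$ be that sum.

At each of these pairs, $\gamma^\top\Sigma_k\gamma\le(H+k)W^2$ and $|\gamma^\top w_{k+1}|\ge1/2$. Cauchy–Schwarz gives
$$w_{k+1}^\top\Sigma_k^{-1}w_{k+1}\ge\frac1{4(H+k)W^2}.$$
By the matrix determinant lemma, and since $1/\theta\ge n^{1/5}\ge4(H+k)Q$,
$$D_{k+1}(p_a,q_a)\ge\frac{\theta^{-k-2}}{4(H+k)}\ge Q\,\theta^{-k-1}\qquad(1\le a\le m).$$

Form a graph on $\{1,\dots,m\}$ by joining $a\ne b$ when $(p_a,q_b)$ or $(p_b,q_a)$ lies in $G_{k+1}$. An independent set of size $Q+1$ would give a strictly diagonally dominant submatrix of $D_{k+1}$ of that size, contradicting the rank bound. By Turán's theorem, the number $e$ of edges satisfies $m+2e\ge m^2/Q$. The $p_a$ are distinct, and so are the $q_a$. Therefore
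$$|G_{k+1}|\ge m+e\ge\frac{m^2}{2Q}\ge\frac{\mu_k^2n^2}{32Q},$$
which completes the induction.

In particular $G_{k^*}$ is nonempty. But $\|w_l\|^2\le HW^4$, so every pair has
$$D_{k^*}\le\big(1+k^*HW^6\theta^{-2}\big)^H\le\theta^{-(6A+3)H}<\theta^{-k^*}.$$
This is a contradiction. ∎

*Proof of Proposition 5.* In a gated layer, the coefficient of $x_j$ in $y_i^c$ is
$$\sum_ha_h(c,i)\,K_h(i-j)\,b_h(c,j).\tag{5}$$
Let $n=\lfloor L/4\rfloor$, and define $F(p,q,r)$ as the following instance of Equation 5.

- For Reverse, take output $t=r-2q+2n$ and token $u=2p-r+2n$. The lag $t+u+1$ depends only on $(p,q)$.
- For ContextShift, take $j=p+n$, $s=q+n$ and $i=r+2n$. The lag depends only on $(p,r)$.

In both cases $F$ has the form required by Claim 3. The pair $(q,r)$ specifies a request, distinct values of $p$ specify distinct tokens, and the token is the requested one exactly when $p+q=r$.

For (a), the assumption $R_\omega^2\ge3/4$ gives
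$$\sum_p\big(F(p,q,r)-\mathbf 1[p+q=r]\big)^2\le\frac14\qquad\text{for all }q,r.$$
Take $\theta=n^{-1/5}$. Then $F(p,q,p+q)\ge1/2$, and for each $r$ at most $n(1+n^{2/5}/4)\le n^{3/2}$ pairs have $|F|>\theta$. For large $L$ we have $L^A\le\theta^{-10A}$, so Claim 3 applies with $10A$ in place of $A$.

For (b), differentiate the layer at $x=0$. For $j\ne i$, the chain rule writes $\partial y_i^c/\partial x_j$ in the form of Equation 5, with $a_h=\partial g_{c,i}/\partial v_h$ and $b_h=f_{c,j,h}'(0)$. All entries used above have $j\neq i$. The layer is exact, so $F(p,q,r)=\mathbf 1[p+q=r]$. Claim 3 now applies with $A=1$ and any $\theta\le n^{-1/5}$ small enough that $1/\theta$ bounds the finitely many factors. ∎
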